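\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\title{Optimal size accuracy in generalized linear models by corrected sign-flipping of score contributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance function of a generalized linear model is rarely correct. The sign-flipping score test of Hemerik, Goeman and Finos tolerates this, but its rejection probability can miss the nominal level by order $n^{-1/2}$. We give a correction that changes the decision with arbitrarily small asymptotic probability and makes the error as small as the tails of the response allow. The error is $O(n^{1-s/2})$ under $s$ moments, for every $s>2$. It is $O(e^{-c\sqrt n})$ under exponential tails, and $O(e^{-cn})$ for sub-Gaussian responses, including binary ones. Nuisance parameters are estimated, only the mean model has to be correct, and the responses may be discrete and differently distributed. For one-sided tests we prove a matching lower bound, for tail classes ranging from finite variance to sub-Gaussian. The upper bound extends to a multi-dimensional parameter of interest.
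\end{abstract}

\section{Introduction}

This paper is about testing a coefficient of a generalized linear model (GLM) whose mean is correctly specified, but whose variance and distributional shape need not be. By the \emph{size error} of a test we mean the absolute difference between its rejection probability under the null hypothesis and its nominal level. We ask how small this error can be made without giving up power.

Hemerik, Goeman and Finos (2020) compare the effective score with $w-1$ copies in which the individual contributions receive random signs. Their main theorem (their Section 3.1) says that, with estimated nuisance parameters, the rejection probability tends to $\lfloor\alpha w\rfloor/w$. De Santis et al.\ (2025) extended this to arbitrary variance misspecification and introduced a standardization that equalizes second moments. Later work treats confidence intervals (Panarotto et al., 2026) and clustered data (Andreella and Finos, 2026). These theorems give a size error of $o(1)$. For skewed scores the error can be of order $n^{-1/2}$, with or without standardization; see Section \ref{secex}.

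Faster rates are available from the bootstrap. Wild bootstrap weights can be chosen to correct for skewness (Liu, 1988; Mammen, 1993; Djogbenou et al., 2019), and can be applied to scores (Kline and Santos, 2012). Iterating the bootstrap yields any fixed polynomial order, given enough moments (Beran, 1988; Hall and Martin, 1988). These refinements rest on Edgeworth expansions and Cram\'er-type smoothness conditions, and do not give exponentially small errors.

Another approach uses known bounds on the support or the moments to keep the rejection probability below the nominal level. This has been done efficiently for means and linear models (Romano and Wolf, 2000; Derumigny et al., 2025; Martinez-Taboada and Ramdas, 2026). Closest to our Section \ref{secknown} are the leave-one-out representations of tests for a mean in Zhu and Duchi (2026) and in the preprint \emph{Leave-one-out testing by betting}. The latter obtains exact size for a bounded mean. The main difficulty in a GLM, an unknown parameter that enters the mean nonlinearly, does not arise in these problems.

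Here we strengthen the conclusion of the theorem of Hemerik et al.\ by correcting their test. Suppose the errors satisfy $\E\{\eps_i^2e^{q(|\eps_i|)}\}\le M$, where $q$ may grow arbitrarily slowly or as fast as $x^2$. For bounded covariates and an analytic inverse link, Theorem \ref{main} gives
\[
\big|\Prob(\text{reject})-\lfloor\alpha w\rfloor/w\big|\le Ce^{-q(c\sqrt n)} .
\]
The test does not use $q$. Theorem \ref{lower} shows that, apart from the values of $c$ and $C$, no test whose local power has slope bounded away from zero does better. To our knowledge, no exponentially small size error has been published before for this testing problem.

The construction has three ingredients. First, we write the size error as the expectation of an observable Taylor remainder, and subtract that remainder. This combines the replacement idea of Lindeberg (1922) with the derivative formula of Russo (1981). Second, we estimate the bias due to nuisance estimation to an order proportional to $n$. Removing bias with products of independent estimates is a known device (Robins et al., 2008; Koltchinskii and Li, 2023), related to higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2026). Our recursion is a version for blocks that have different designs. Third, we average the bias estimate over sample splits, in the manner of Rao and Blackwell. This step takes the error from $e^{-c\sqrt n}$ down to $e^{-cn}$.

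Section \ref{secknown} treats known nuisance parameters. Section \ref{secnuis} contains the main theorem and the lower bound. Section \ref{secmv} covers multi-dimensional parameters. The proofs are in the appendices.

\section{Models without nuisance estimation}\label{secknown}

Throughout, $q:[0,\infty)\to[0,\infty)$ is nondecreasing and unbounded, and $q(x)/x^2$ is nonincreasing on $(0,\infty)$. In particular
\begin{equation}\label{qgrowth}
q(x)\le q(1)(1+x^2).
\end{equation}

\begin{assumption}\label{astail}
The variables $\eps_1,\dots,\eps_n$ are independent, have mean $0$ and satisfy $\E\{\eps_i^2e^{q(|\eps_i|)}\}\le M$.
\end{assumption}

Any uniformly square integrable family satisfies this moment bound for some slowly growing concave $q$. Thus i.i.d.\ variables need only a finite variance. In this section the score contributions $\nu_1,\dots,\nu_n$ are observed, and under $H_0$ they play the role of the $\eps_i$.

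\subsection{Corrected sign-flipping test}\label{secbasic}

Fix $w\ge2$ and $\alpha\in[1/w,1)$, and write $\alpha_w=\lfloor\alpha w\rfloor/w$. Let $g_{1i}=1$, and let $g_{ji}$, for $j\in\{0,2,\dots,w\}$ and $1\le i\le n$, be independent uniform signs. Put
\[
u_i=(g_{1i},\dots,g_{wi})',\qquad T=(T_1,\dots,T_w)'=n^{-1/2}\sum_{i=1}^n\nu_iu_i .
\]
The basic test of Hemerik et al.\ rejects when $T_1$ exceeds at least $w-\lfloor\alpha w\rfloor$ of the $T_j$.

We first smooth this rule. Take a small $\delta\in(0,1)$ and independent standard normal variables $\zeta_1,\dots,\zeta_w$. For $t\in\R^w$ let
\begin{align*}
h_0(t)&=\Prob\big(t_1+\delta\zeta_1\text{ is among the $\lfloor\alpha w\rfloor$ largest of the }t_j+\delta\zeta_j\big),\\
h(t)&=\delta\alpha_w+(1-\delta)h_0(t).
\end{align*}
Being a Gaussian convolution of a bounded function, $h$ has bounded derivatives of each order. It takes values in $[b,1-b]$, where $b=\delta/w$. This leaves room for a correction. We write $[x]_b=\max\{-b,\min(x,b)\}$.

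Next draw $\tau$ uniformly from $[0,1]$ and, given $\tau$, independent signs $\tilde g_1,\dots,\tilde g_n$ with mean $\tau$. These draws are independent of the data and of the $g_{ji}$. Define
\[
\tilde u_i=(\tilde g_i,g_{2i},\dots,g_{wi})',\qquad W=n^{-1/2}\sum_{i=1}^n\nu_i\tilde u_i,\qquad W_i=W-n^{-1/2}\nu_i\tilde u_i,
\]
and, with $y_i=n^{-1/2}\nu_iu_i$,
\begin{equation}\label{defR}
R=\sum_{i=1}^n\Big\{\frac{h(W_i+y_i)-h(W_i-y_i)}2-y_i'\nabla h(W_i)\Big\}.
\end{equation}
Let $R^\circ$ be the same quantity with every $\nu_i$ replaced by $g_{0i}\nu_i$. Lemma \ref{lemid} shows that $h(T)-R+R^\circ$ has mean exactly $\alpha_w$ whenever the scores are independent with mean $0$. We truncate the correction to obtain a probability.

\begin{theorem}\label{thmknown}
Suppose that $\nu_1,\dots,\nu_n$ satisfy Assumption \ref{astail}. Consider the test that rejects with probability $h(T)-[R-R^\circ]_b$. There are $c,C>0$, depending only on $M$, $w$ and $\delta$, such that for all $n$,
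\[
|\Prob(\mathrm{reject})-\alpha_w|\le Ce^{-q(c\sqrt n)} .
\]
\end{theorem}

The term $R^\circ$ is included to preserve the classical exactness of sign-flipping under symmetry.

\begin{proposition}[Exact size]\label{propexact}
Let $\nu_1,\dots,\nu_n$ be independent. The test of Theorem \ref{thmknown} rejects with probability exactly $\alpha_w$ in each of the following cases:
(i) every $\nu_i$ is symmetric about $0$;
(ii) $\E\nu_i=0$ and $|\nu_i|\le D$ for every $i$, and $n$ exceeds a number that depends only on $D$, $w$ and $\delta$.
\end{proposition}

\subsection{Examples}\label{secex}

The table lists some choices of $q$, with $a>0$ small enough, and the resulting bounds. The same bounds will hold with estimated nuisance parameters.

\begin{center}
\begin{tabular}{lll}
Tails & $q(x)$ & Size error\\ \hline
$s>2$ bounded moments & $(s-2)\log(1+x)$ & $O(n^{1-s/2})$\\
exponential (Poisson, negative binomial, gamma) & $ax$ & $O(e^{-c\sqrt n})$\\
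sub-Gaussian (normal, binary, proportions) & $ax^2$ & $O(e^{-cn})$
\end{tabular}
\end{center}

The uncorrected test does not attain such rates. Take $\nu_i=Y_i-1$ with $Y_i$ Poisson with mean $1$, and for simplicity $w=2$ and $\alpha=1/2$. If $m$ signs are flipped, that test rejects when a Poisson variable $P_m$ with mean $m$ exceeds $m$. By Ramanujan's classical expansion, $\Prob(P_m>m)=1/2-\{2/3+o(1)\}(2\pi m)^{-1/2}$. The rejection probability is therefore $1/2-\{2/3+o(1)\}(\pi n)^{-1/2}$. Breaking ties at random only changes $2/3$ into $1/6$. The standardization of De Santis et al.\ has no effect here, since it divides $T_1$ and $T_2$ by the same number.

\section{Models with estimated nuisance parameters}\label{secnuis}

We now test $H_0:\beta=\beta_0$ in a GLM with fixed covariates $x_i\in\R$ and $z_i\in\R^k$ and unknown $\gamma\in\R^k$. A prime denotes transposition, $\dot\mu$ is the derivative of $\mu$, and $|\cdot|$ is the Euclidean norm.

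\begin{assumption}\label{asglm}
We have $\E Y_i=\mu(x_i\beta+z_i'\gamma)$, where $\mu:\R\to\R$ is known and real analytic with $\dot\mu>0$. The errors $\eps_i=Y_i-\E Y_i$ satisfy Assumption \ref{astail}. Further, $|x_i|,|z_i|,|\gamma|\le D$, and the smallest eigenvalue of $n^{-1}\sum_i(x_i,z_i')'(x_i,z_i')$ is at least $\lambda>0$.
\end{assumption}

This covers the identity, log, logit, probit and complementary log-log links. The design, $\gamma$ and the error distributions may change with $n$.

Let $\omega(\eta)$ be $\dot\mu(\eta)$ divided by the working variance at $\mu(\eta)$. We only require $\omega$ to be positive and twice continuously differentiable. For a candidate nuisance value $\theta$ write $\eta_i=\eta_i(\theta)=x_i\beta_0+z_i'\theta$. The effective score contributions computed from an index set $A$ are
\[
\nu_i^A(\theta)=a_i^A(\theta)\{Y_i-\mu(\eta_i)\},\qquad a_i^A(\theta)=\omega(\eta_i)\{x_i-z_i'\psi^A(\theta)\},\qquad i\in A .
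\]
Here $\psi^A(\theta)$ is the least squares coefficient of $x$ on $z$ within $A$, with weights $\omega(\eta_i)\dot\mu(\eta_i)$. Hence
\begin{equation}\label{orth}
\sum_{i\in A}a_i^A(\theta)\dot\mu(\eta_i)z_i=0 .
\end{equation}
The test of Hemerik et al., whose decision we denote by $\phi^*$, is the basic test applied to these contributions with $A=\{1,\dots,n\}$ and $\theta$ any $\sqrt n$-consistent estimate of $\gamma$.

\subsection{Corrected effective score test}

Call $A$ \emph{balanced} if $|A|^{-1}\sum_{i\in A}z_iz_i'-(2n)^{-1}\sum_{i=1}^nz_iz_i'$ is positive semidefinite. For balanced $A$ the equation
\begin{equation}\label{esteq}
\sum_{i\in A}z_i\{Y_i-\mu(\eta_i(\theta))\}=0
\end{equation}
has at most one root. Let $N=\lfloor\delta n\rfloor$, $\ell=\lceil1/\delta\rceil$ and $J=2+\lfloor N/\ell\rfloor$. If $N<\ell$ we reject with probability $\alpha_w$. Otherwise we proceed in four steps.

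\medskip\noindent\emph{Step 1: splitting.} Draw disjoint sets $I_0,\dots,I_J$ uniformly at random, with $I_0,I_1,I_2$ of size $N$ and the others of size $\ell$. The remaining indices form the main sample $I$, which has size at least $(1-4\delta)n$. Let $\tilde\gamma$ be the root of \eqref{esteq} for $A=I_0$. If $I_0$ is unbalanced or there is no root, we say that the pilot \emph{fails} and set $\tilde\gamma=0$. Write $\tilde\eta_i=\eta_i(\tilde\gamma)$ and $a_i=a_i^I(\tilde\gamma)$.

\medskip\noindent\emph{Step 2: flipping.} Put $\nu_i=\nu_i^I(\tilde\gamma)$ for $i\in I$ and $\nu_i=0$ otherwise. Compute $T$, $W_i$, $R$ and $R^\circ$ as in Section \ref{secbasic}.

\medskip\noindent\emph{Step 3: estimating the bias.} These $\nu_i$ do not have mean $0$. The resulting bias is the expected value of $p_0(\gamma-\tilde\gamma)$, where
\[
p_0(v)=n^{-1/2}\sum_{i\in I}\partial_1h(W_i)\,a_i\{\mu(\tilde\eta_i+z_i'v)-\mu(\tilde\eta_i)\},\qquad v\in\R^k .
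\]
For $1\le j\le J$ let
\[
U_j=\frac1{|I_j|}\sum_{i\in I_j}z_i\{Y_i-\mu(\tilde\eta_i)\},\qquad
A_j(v)=\frac1{|I_j|}\sum_{i\in I_j}z_iz_i'\int_0^1\dot\mu(\tilde\eta_i+tz_i'v)\,dt ,
\]
and define recursively
\begin{equation}\label{rec}
p_j(v)=\begin{cases}U_j'A_j(v)^{-1}\int_0^1(\nabla p_{j-1})(tv)\,dt&\text{if $I_j$ is balanced,}\\[2pt] p_{j-1}(v)-p_{j-1}(0)&\text{otherwise.}\end{cases}
\end{equation}
The bias estimate is $B=\sum_{j=1}^Jp_j(0)$. Each step keeps the known part $p_{j-1}(0)$ and uses a fresh block to account for the rest.

\medskip\noindent\emph{Step 4: averaging.} Let $\cE$ be the event that the pilot does not fail, that \eqref{esteq} has a root $\hat\gamma$ for $A=\{1,\dots,n\}$, and that $|\tilde\gamma-\hat\gamma|\le\delta$. Define
\[
\bar B=\E(B\one_{\cE}\mid Y_1,\dots,Y_n).
\]
This is a finite weighted average over splits and signs, and it involves no unknown quantity.

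\medskip
The reason for Step 4 is the following. For a single split, $B$ can exceed $b$ once $|\tilde\gamma-\gamma|$ is of order $n^{-1/4}$. Even for normal errors, that has probability about $e^{-c\sqrt n}$. Given the data, however, most splits have $\tilde\gamma$ close to $\hat\gamma$, also when $\hat\gamma$ is unusually far from $\gamma$. This keeps $\bar B$ small on a much larger event.

\begin{theorem}\label{main}
Suppose that Assumption \ref{asglm} holds. Let $\phi_\delta$ be the test that rejects with probability
\[
h(T)-[R-R^\circ+\bar B]_b .
\]
There is a $\delta_0>0$ such that for every $\delta\le\delta_0$ there are $c,C>0$ for which, under $H_0$ and for all $n$,
\[
|\Prob(\phi_\delta=1)-\alpha_w|\le Ce^{-q(c\sqrt n)} .
\]
Here $\delta_0$ depends only on $k,\mu,\omega,\beta_0,D,\lambda$ and $M$, while $c$ and $C$ also depend on $\delta$, $w$ and $q(1)$.
\end{theorem}

If $\bar B$ is replaced by the mean of $H$ independent simulations of $B\one_\cE$, the proof shows that the bound increases by at most $C/H$.

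The next result says that the correction rarely changes the decision. Both tests use the same signs $g_{ji}$.

\begin{proposition}[Agreement with the uncorrected test]\label{propeq}
Suppose that Assumption \ref{asglm} holds with $\beta=\beta_0+n^{-1/2}\xi$ for a fixed $\xi\in\R$, and that the variances of the $Y_i$ are bounded away from $0$. If $\delta_n\to0$ and $\delta_n\sqrt n\to\infty$, then $\Prob(\phi_{\delta_n}\ne\phi^*)\to0$. Moreover,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\Prob(\phi_\delta\ne\phi^*)=0 .
\]
\end{proposition}

Thus a small fixed $\delta$ costs arbitrarily little local power. The loss vanishes if $\delta$ decreases slowly.

\begin{corollary}[Asymptotic equivalence]\label{coreq}
Let $t_n\to\infty$ arbitrarily slowly. There is a sequence $\delta_n$ such that $\Prob(\phi_{\delta_n}\ne\phi^*)\to0$ in the setting of Proposition \ref{propeq}, and such that for large $n$ the size error of $\phi_{\delta_n}$ is at most $t_ne^{-q(\sqrt n/t_n)}$, uniformly under Assumption \ref{asglm}.
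\end{corollary}

\subsection{Robustness}

Theorem \ref{main} assumes no relation between $\omega$ and the true variances. Variance, skewness and all other features of $Y_i$ except its mean may vary freely with $i$, subject to Assumption \ref{astail}. No density or Cram\'er condition is needed. For example, a Poisson model fitted to negative binomial counts with arbitrary bounded dispersions has size error $O(e^{-c\sqrt n})$. Logistic regression, with binary responses or overdispersed proportions, has size error $O(e^{-cn})$.

The theorem also applies to bounded i.i.d.\ covariates with a nonsingular second moment matrix, if the conditions on the responses hold given the covariates. Indeed, by Hoeffding's inequality the eigenvalue condition fails with probability $O(e^{-cn})$ for a suitable $\lambda$, and \eqref{qgrowth} absorbs this term into the bound.

\subsection{Optimality}

A test that ignores the data has size error zero, so a lower bound needs a condition on power. We impose it in one parametric model only.

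Let $\{Q_m\}$ be a regular natural exponential family, indexed by its mean, whose support contains all large integers. Take $\mu$, the design and $\gamma$ as in Assumption \ref{asglm}. Suppose that the means $m_i=\mu(\eta_i(\gamma))$ lie in a fixed compact subset of the mean space. Suppose also that for some $r_0>0$ and $M_0<M$,
\begin{equation}\label{refcond}
\int(y-m_i)^2e^{q(|y-m_i|)}\,Q_m(dy)\le M_0\qquad\text{whenever }|m-m_i|\le r_0 .
\end{equation}
By \eqref{qgrowth}, a normal family with small enough variance qualifies for every $q$ and $M$. The Poisson family qualifies if $\mu>0$, $q(x)=O(x)$ and $M$ is large enough. The \emph{slope} of a test is the derivative at $\xi=0$ of its rejection probability when the $Y_i$ are independent, belong to this family and have $\beta=\beta_0+n^{-1/2}\xi$.

\begin{theorem}[Lower bound]\label{lower}
In this setting, for every $\kappa>0$ there are $c,C,n_0>0$ with the following property. If $n\ge n_0$ and a possibly randomized test has slope at least $\kappa$, then
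\[
|\Prob(\mathrm{reject})-\alpha_w|\ge ce^{-q(C\sqrt n)}
\]
under some distribution that satisfies $H_0$ and Assumption \ref{asglm}. This distribution has the given nuisance value $\gamma$, and its responses lie in the support of the family.
\end{theorem}

The proof hides a shift of the mean in rare large observations, an idea due to Bahadur and Savage (1956). Note that the bound holds even if $\gamma$ is known.

\begin{corollary}[Optimal rate]\label{coropt}
There is a $\kappa>0$ such that, for every sufficiently small $\delta$, the test $\phi_\delta$ has slope at least $\kappa$ for large $n$. Hence its worst-case size error is optimal among such tests, up to the constants $c$ and $C$. In particular, the optimal error is of exact order $n^{1-s/2}$ for $q(x)=(s-2)\log(1+x)$, and equals $\exp\{-\Theta(n^{\vartheta/2})\}$ for $q(x)=ax^\vartheta$ with $0<\vartheta\le2$.
\end{corollary}

\section{Testing several coefficients}\label{secmv}

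Let $\beta,x_i\in\R^d$ with $d$ fixed, and read Assumption \ref{asglm} accordingly. Then $a_i$, $\nu_i$ and $T_j$ are $d$-vectors. Let $S:\R^d\to\R$ be a nonconstant polynomial, and let $\phi^*$ compare $S(T_1)$ with the other $S(T_j)$. The choice $S(t)=t'Vt$ gives the quadratic statistics of Hemerik et al.\ with a fixed matrix $V$. For $d=1$, the choice $S(t)=t^2$ gives a two-sided test.

Define $h_0$ on $\R^{dw}$ by ranking the values $S(t_j+\delta\zeta_j)$, with $\zeta_j$ standard normal in $\R^d$. Read $\nu_iu_i$ as $u_i\otimes\nu_i$, and likewise for $\tilde u_i$. In $p_0$, replace $\partial_1h(W_i)a_i$ by $\nabla_1h(W_i)'a_i$, where $\nabla_1$ is the gradient in the first block.

\begin{theorem}\label{thmmv}
With these definitions, Theorem \ref{main}, Proposition \ref{propeq} and Corollary \ref{coreq} remain valid, with constants that may also depend on $d$.
\end{theorem}

\section*{Discussion}

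After a small correction, the size error of the sign-flipping score test is governed by the tails of the response at distance $\sqrt n$. Skewness, discreteness, variance misspecification and nuisance estimation affect only the constants. For one-sided tests this rate is optimal.

The results have limits. They concern GLMs of fixed dimension with bounded covariates, whereas Hemerik et al.\ state their limit theorem for general regular likelihoods. We do not claim optimality for the tests of Section \ref{secmv}, or within the subclass of binary responses. For binary responses an error of exactly zero is in general impossible. If the subset sums of the $z_i$ are distinct, completeness of $\sum_iz_iY_i$ in the null logistic model forces a test with constant null rejection probability to ignore the data.

Finally, the test is randomized, our constants deteriorate as $\delta\to0$, and we have not studied small samples. Polynomially many simulations of $B$ preserve the polynomial rates. For the exponential rates, our bound requires the exact average or correspondingly many simulations.

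\appendix

\section{Lemmas}

The letter $K$ denotes constants that depend only on $k,\mu,\omega,\beta_0,D,\lambda$ and $M$, and so not on $\delta$. In the upper bounds, $c$ and $C$ may also depend on $\delta$, $w$ and $q(1)$. Constants without a subscript may change from line to line. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\begin{lemma}\label{lemid}
If $\nu_1,\dots,\nu_n$ are independent and integrable, then
\begin{equation}\label{ident}
\E\{h(T)-R+R^\circ\}=\alpha_w+n^{-1/2}\sum_{i=1}^n\E(\nu_i)\,\E\{\partial_1h(W_i)\} .
\end{equation}
Moreover, $|R|+|R^\circ|\le Cn^{-3/2}\sum_i|\nu_i|^3$.
\end{lemma}

\begin{proof}
The inequality is Taylor's theorem, since the terms of order two cancel in \eqref{defR}. Both $R$ and $R^\circ$ are integrable because $\nabla h$ is bounded.

If a random vector has exchangeable coordinates, adding $\delta\zeta$ makes them exchangeable and almost surely distinct. The mean of $h$ at such a vector is therefore $\alpha_w$.

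Condition on $\nu=(\nu_1,\dots,\nu_n)$ and let $f(t)$ be the mean of $h(W)$ given $\tau=t$. Then $f(0)=\alpha_w$ and $f(1)=\E\{h(T)\mid\nu\}$. Each $\tilde g_i$ equals $\pm1$ with probability $(1\pm t)/2$, so the product rule gives
\[
\frac{df}{dt}=\frac12\sum_i\E\big\{h(W_i+n^{-1/2}\nu_iu_i)-h(W_i+n^{-1/2}\nu_iu_i^-)\,\big|\,\nu,\tau=t\big\},
\]
where $u_i^-=(-1,g_{2i},\dots,g_{wi})'$. The vectors $u_i^-$ and $-u_i$ have the same law and are independent of $(W_i,\nu,\tau)$. We may thus replace the former by the latter. Integrating over $t$ and using $\E u_i=(1,0,\dots,0)'$, we obtain
\[
\E\{h(T)-R\mid\nu\}=\alpha_w+n^{-1/2}\sum_i\nu_i\,\E\{\partial_1h(W_i)\mid\nu\}.
\]
Since $W_i$ does not involve $\nu_i$, taking expectations gives \eqref{ident} without the term $R^\circ$.

Apply this identity, given $\nu$, to the independent mean-zero variables $g_{0i}\nu_i$. Their vector $T^\circ$ has exchangeable coordinates. So both $h(T^\circ)$ and $h(T^\circ)-R^\circ$ have conditional mean $\alpha_w$, and $\E(R^\circ\mid\nu)=0$.
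\end{proof}

\begin{lemma}\label{lemtrunc}
Suppose that Assumption \ref{astail} holds and $0<L\le\sqrt n$. Put $M_1=2M+2$. There are independent mean-zero variables $\eps_i^*$ with $|\eps_i^*|\le L$ and $\E\eps_i^{*2}\le2M$ such that:
\begin{itemize}
\item[(a)] $\Prob(\eps_i^*\ne\eps_i\text{ for some }i)\le2MnL^{-2}e^{-q(L)}$;
\item[(b)] $\Prob(\sum_i\eps_i^{*2}>M_1n)\le e^{-2q(L)}$ and $\|n^{-1}\sum_i\eps_i^{*2}\|_2\le M_1$;
\item[(c)] for all constants $c_i\in[-1,1]$ and $t>0$,
\[
\Prob\Big(\Big|\sum_ic_i\eps_i^*\Big|>tn,\ \sum_i\eps_i^{*2}\le M_1n\Big)\le2e^{-t^2n/(4M_1)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $d_i=\E[\eps_i]_L$, so that $|d_i|\le\E(|\eps_i|\one_{\{|\eps_i|>L\}})\le Me^{-q(L)}/L$. Using independent coins, set $\eps_i^*=-L\,\mathrm{sign}(d_i)$ with probability $|d_i|/(L+|d_i|)$, and $\eps_i^*=[\eps_i]_L$ otherwise. Then $\E\eps_i^*=0$. Both the coin probability and $\Prob(|\eps_i|>L)$ are at most $Me^{-q(L)}/L^2$. This gives (a), and also $\E\{\eps_i^{*2}e^{q(|\eps_i^*|)}\}\le2M$.

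Put $a=q(L)/L^2$. For $|x|\le L$ we have $ax^2\le q(|x|)$. Hence
\[
\E e^{a\eps_i^{*2}}\le1+a\E\big(\eps_i^{*2}e^{a\eps_i^{*2}}\big)\le e^{2aM}.
\]
Markov's inequality bounds the probability in (b) by $e^{-2an}\le e^{-2q(L)}$. Also $\E\eps_i^{*4}\le2Mn$, so the squared norm in (b) is at most $4M^2+2M$.

For (c) we follow Bercu and Touati (2008). The inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, gives $\E\exp\{X-(X^2+\E X^2)/2\}\le1$ when $\E X=0$. Apply this to $X=\pm tc_i\eps_i^*/(2M_1)$, multiply over $i$, and use Markov's inequality.
\end{proof}

\begin{lemma}\label{lemroot}
There is a constant $K_1$ with the following property. Let $A$ be balanced, $|\theta_0|\le D+1$ and $V=|A|^{-1}\sum_{i\in A}z_i\{Y_i-\mu(\eta_i(\theta_0))\}$. Any root $\theta$ of \eqref{esteq} with $|\theta-\theta_0|\le1$ satisfies $|\theta-\theta_0|\le K_1|V|$. If $K_1|V|\le1$, such a root exists.
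\end{lemma}

\begin{proof}
The left side of \eqref{esteq}, divided by $-|A|$, is the gradient of a strictly convex function $F$. On the unit ball around $\theta_0$, the eigenvalues of its Hessian are at least a constant, which we call $2/K_1$. On that ball,
\[
(\theta-\theta_0)'\nabla F(\theta)\ge(2/K_1)|\theta-\theta_0|^2-|V|\,|\theta-\theta_0| .
\]
This proves the bound. If $K_1|V|\le1$, the right side is positive on the boundary, so $F$ has an interior minimum.
\end{proof}

For a function given on $[-r,r]^k$ by a power series $p(v)=\sum_{\mathbf m}c_{\mathbf m}v^{\mathbf m}$, put $\|p\|=\sum_{\mathbf m}|c_{\mathbf m}|r^{|\mathbf m|}$, where $|\mathbf m|$ is the total degree. This norm is complete and submultiplicative. It bounds $|p(0)|$, and it bounds $|p(v)-p(0)|$ for $|v|\le r$.

\begin{lemma}\label{lemseries}
There are constants $r,K_2>0$, not depending on $\delta$, such that the following holds if $\delta$ is small enough and $|\tilde\gamma|\le D+1$. With $\rho_j=K_2|U_j|+\one_{\{I_j\text{ unbalanced}\}}$,
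\[
\|p_j\|\le C\sqrt n\,\rho_1\cdots\rho_j\quad(0\le j\le J),\qquad |p_1(0)|\le C\rho_1\,n^{-1}\sum_i|\nu_i| .
\]
\end{lemma}

\begin{proof}
For small $\delta$ the set $I$ is balanced, so $|a_i|\le K$. The $\tilde\eta_i$ lie in a fixed compact interval, on which analyticity gives $|\mu^{(l)}|\le K^{l+1}l!$ for all $l$. The linear function $z_i'v$ has norm at most $r\sqrt kD$. So for small $r$, the functions $\mu(\tilde\eta_i+z_i'v)-\mu(\tilde\eta_i)$ and the entries of $A_j(v)-A_j(0)$ have norm at most $Kr$. In particular $\|p_0\|\le C\sqrt n$.

If $I_j$ is balanced, $A_j(0)^{-1}$ has operator norm at most $K$. We fix $r$ so small that the Neumann series shows the entries of $A_j(v)^{-1}$ to have norm at most $K$.

For the monomial $p(v)=v^{\mathbf m}$ with $\mathbf m\ne0$, the $l$-th component of $\int_0^1(\nabla p)(tv)\,dt$ is $(m_l/|\mathbf m|)v^{\mathbf m}/v_l$. Hence, for any $p$, the norms of these components sum to at most $\|p\|/r$. By \eqref{rec}, $\|p_j\|\le K_2|U_j|\,\|p_{j-1}\|$ for balanced $I_j$, and $\|p_j\|\le\|p_{j-1}\|$ otherwise. This proves the first claim.

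Next, $|p_1(0)|\le K|U_1|\,|\nabla p_0(0)|$, and by \eqref{orth},
\[
\nabla p_0(0)=n^{-1/2}\sum_{i\in I}\{\partial_1h(W_i)-\partial_1h(W)\}\,a_i\dot\mu(\tilde\eta_i)z_i .
\]
The term in braces is at most $Cn^{-1/2}|\nu_i|$ in absolute value. This proves the second claim.
\end{proof}

We also use two facts about the mean of $m$ draws without replacement from a finite population. Its mean squared deviation from the population mean is at most $1/m$ times the population second moment. For values in $[-a,a]$, it deviates by $t$ or more with probability at most $2e^{-mt^2/(2a^2)}$ (Hoeffding, 1963).

\section{Proofs of the main results}

\noindent\textbf{Proof of Theorem \ref{thmknown}.}
Let $L=c\sqrt n$ with $c\le1$, and replace the $\nu_i$ by the variables of Lemma \ref{lemtrunc}. By part (a), this changes the rejection probability by at most $2Mc^{-2}e^{-q(L)}$. Write $X=n^{-1}\sum_i\nu_i^2$. By Lemma \ref{lemid}, $|R-R^\circ|\le CcX$, with $C$ not depending on $c$. Choose $c$ so that this is at most $b$ when $X\le M_1$. By \eqref{ident}, the size error is then at most
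\[
\E\big(|R-R^\circ|\one_{\{X>M_1\}}\big)\le C\|X\|_2\,\Prob(X>M_1)^{1/2}\le Ce^{-q(L)},
\]
where we used Lemma \ref{lemtrunc}(b). \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{propexact}.}
In case (i), the vectors $(\nu_i)_i$ and $(g_{0i}\nu_i)_i$ form an exchangeable pair. Hence $R-R^\circ$ is symmetric about $0$, and $\E[R-R^\circ]_b=0$. Also $T$ has exchangeable coordinates, so $\E h(T)=\alpha_w$. In case (ii), $|R-R^\circ|\le CD^3n^{-1/2}\le b$ for large $n$, and \eqref{ident} applies. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
By \eqref{qgrowth} it suffices to treat large $n$. Let $L=c_0\sqrt n$, where $c_0\in(0,1]$ is chosen at the end. Replace the errors by those of Lemma \ref{lemtrunc}, and call them $\eps_i$ again. The test is defined for all real responses, and its rejection probability changes by at most $2Mc_0^{-2}e^{-q(L)}$. No constant in parts 1--4 below depends on $c_0$.

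\smallskip
\emph{1. Events.} Write $\Delta=\gamma-\tilde\gamma$ and $\bar\eps_j=|I_j|^{-1}\sum_{i\in I_j}z_i\eps_i$. Define
\begin{align*}
\cR&=\Big\{\sum_i\eps_i^2\le M_1n,\quad K_1\Big|n^{-1}\sum_iz_i\eps_i\Big|\le\delta/2\Big\},\\
\cG&=\{\text{the pilot does not fail and }|\Delta|\le2\delta\},\qquad\cF=\cR\cap\cE .
\end{align*}
We take $2\delta\le\min(r,1)$. The event $\cR$ depends only on the responses. The event $\cG$ depends only on $I_0$ and the responses in $I_0$.

On $\cR$, Lemma \ref{lemroot} shows that $\hat\gamma$ exists and $|\hat\gamma-\gamma|\le\delta/2$. Hence $\cF\subset\cG$. If in addition $I_0$ is balanced and $K_1|\bar\eps_0|\le\delta/2$, the same lemma shows that $\cE$ occurs. By Hoeffding's inequality, applied entrywise, $I_0$ is unbalanced with probability at most $Ce^{-cn}$. Using Lemma \ref{lemtrunc}(b), and Lemma \ref{lemtrunc}(c) coordinatewise given the split, we find
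\begin{equation}\label{pi}
\pi:=\Prob(\cF^c)^{1/2}\le e^{-q(L)}+Ce^{-cn}.
\end{equation}

The blocks contain at most $4\delta n$ indices in total. So for small $\delta$, the average of $z_iz_i'$ over the indices outside $I_0,\dots,I_{j-1}$ is within $\lambda/4$ of the full average in operator norm. Chebyshev's inequality gives
\begin{equation}\label{unbal}
\Prob(I_j\text{ unbalanced}\mid I_0,\dots,I_{j-1})\le K/|I_j| .
\end{equation}

\smallskip
\emph{2. Unconditional bounds.} On $\cG$ we have $|U_j|\le|\bar\eps_j|+K|\Delta|$. Let $\mathcal H_j$ be generated by $I_0,\dots,I_j$ and the responses in these sets. The errors in $I_j$ are independent and centred given $\mathcal H_{j-1}$ and $I_j$. With \eqref{unbal} we get, on $\cG$ and for small $\delta$,
\[
\E(\rho_j^2\mid\mathcal H_{j-1})\le K\big(|\Delta|^2+|I_j|^{-1}\big)\le K\delta\le1/4,\qquad1\le j\le J .
\]
By Lemma \ref{lemroot}, $|\Delta|\le K_1|\bar\eps_0|$ on $\cG$, so $\E(\rho_1^2\one_\cG)\le K/N$. Thus $\|\rho_1\cdots\rho_j\one_\cG\|_2\le Cn^{-1/2}2^{-j}$. Since $J\ge cn$, Lemma \ref{lemseries} yields
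\begin{equation}\label{Bbounds}
\|B\one_\cG\|_2\le C,\qquad\E(\|p_J\|\one_\cG)\le Ce^{-cn}.
\end{equation}
On $\cG$ we also have $|\nu_i|\le K(1+|\eps_i|)$, so by Lemma \ref{lemid},
\begin{equation}\label{Rbound}
|R-R^\circ|\le C(c_0+n^{-1/2})\Big(1+n^{-1}\sum_i\eps_i^2\Big).
\end{equation}
In particular $\|(R-R^\circ)\one_\cG\|_2\le C$, by Lemma \ref{lemtrunc}(b).

\smallskip
\emph{3. The mean before truncation.} Condition on the split and the responses in $I_0$, and suppose that $\cG$ occurs. Denote this conditional expectation by $\E_0$. The $\nu_i$, $i\in I$, are now independent with means $a_i\{\mu(\tilde\eta_i+z_i'\Delta)-\mu(\tilde\eta_i)\}$. So \eqref{ident} reads
\[
\E_0\{h(T)-R+R^\circ\}=\alpha_w+\E_0\,p_0(\Delta).
\]
Under this conditioning, $U_j$ is independent of $p_{j-1}$ and has mean $A_j(\Delta)\Delta$. The matrix $A_j(\Delta)$ is fixed and symmetric. For balanced $I_j$, therefore,
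\[
\E_0\,p_j(\Delta)=\E_0\int_0^1\Delta'(\nabla p_{j-1})(t\Delta)\,dt=\E_0\{p_{j-1}(\Delta)-p_{j-1}(0)\}.
\]
For unbalanced $I_j$ this holds by definition. Summing over $j$ and using $p_0(0)=0$ gives
\[
\E_0B=\E_0\,p_0(\Delta)-\E_0\{p_J(\Delta)-p_J(0)\}.
\]
Since $|\Delta|\le r$, it follows from \eqref{Bbounds} that
\begin{equation}\label{nearly}
\big|\E[\{h(T)-R+R^\circ-B\}\one_\cG]-\alpha_w\Prob(\cG)\big|\le Ce^{-cn}.
\end{equation}

\smallskip
\emph{4. A bound given the responses.} Fix a response vector $Y$ for which $\cR$ occurs. Let $\hat\eps_i=Y_i-\mu(\eta_i(\hat\gamma))$ and $V_j=|I_j|^{-1}\sum_{i\in I_j}z_i\hat\eps_i$. Then
\[
\sum_{i=1}^nz_i\hat\eps_i=0,\qquad\sum_{i=1}^n\hat\eps_i^2\le Kn .
\]
The event $\cE$ is now determined by $I_0$. On $\cE$, Lemma \ref{lemroot} with $\theta_0=\hat\gamma$ gives $|\tilde\gamma-\hat\gamma|\le\min(\delta,K_1|V_0|)$. Hence
\[
|U_j|\le|V_j|+K\min(\delta,|V_0|).
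\]
Each of $I_0,I_1,I_2$ is marginally a simple random sample of size $N$, so $\E(|V_j|^2\mid Y)\le K/N$ for $j\le2$. With \eqref{unbal} this gives
\begin{equation}\label{first2}
\E(\rho_j^2\one_\cE\mid Y)\le K/N,\qquad j=1,2 .
\end{equation}

Now let $j\ge3$ and condition also on $I_0,\dots,I_{j-1}$. The sum of $z_i\hat\eps_i$ over the unused indices is minus the sum over the used ones, of which there are at most $4\delta n$. By the Cauchy--Schwarz inequality, the mean over the unused indices has norm at most $K\sqrt\delta$. Their second moment is at most $K$. So on $\cE$, for small $\delta$,
\[
\E(\rho_j\mid Y,I_0,\dots,I_{j-1})\le K\big(\sqrt\delta+\ell^{-1/2}+\delta+\ell^{-1}\big)\le1/2 .
\]
This is the last restriction on $\delta$, and it fixes $\delta_0$.

On $\cF$ we have $n^{-1}\sum_i|\nu_i|\le K$. Lemma \ref{lemseries} then gives
\[
|B|\le C\rho_1+C\sqrt n\sum_{j=2}^J\rho_1\cdots\rho_j .
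\]
We integrate out $\rho_j,\dots,\rho_3$ in turn, and apply \eqref{first2} with the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{Bbar}
|\bar B|\le C\big(N^{-1/2}+\sqrt n/N\big)\le Cn^{-1/2}\qquad\text{on }\cR .
\end{equation}

\smallskip
\emph{5. Conclusion.} Take $c_0$ small and $n$ large. By \eqref{Rbound} and \eqref{Bbar}, $|R-R^\circ|\le b/3$ on $\cF$ and $|\bar B|\le b/3$ on $\cR$. So the truncation at $b$ is inactive on $\cF$, and
\[
\Prob(\phi_\delta=1)=\E\{h(T)\one_\cG\}-\E\{(R-R^\circ)\one_\cF\}-\E(\bar B\one_\cR)+O(\pi^2).
\]
Since $\cR$ depends only on the responses, $\E(\bar B\one_\cR)=\E(B\one_\cF)$. By the $L^2$ bounds of part 2, replacing $\one_\cF$ by $\one_\cG$ in the last two expectations costs at most $C\pi$. With \eqref{pi} and \eqref{nearly} we obtain
\[
|\Prob(\phi_\delta=1)-\alpha_w|\le C\big(e^{-q(L)}+e^{-cn}\big).
\]
Finally, decrease $c_0$ so that $q(1)c_0^2\le c$. Then $e^{-cn}\le e^{q(1)}e^{-q(L)}$ by \eqref{qgrowth}, and the theorem follows.

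For the simulated version, let $X$ be the simulated mean minus $\bar B$. Given the responses, $X$ is centred and independent of the other random draws. Further, $\E(X^2\one_\cR)\le\E(B^2\one_\cF)/H\le C/H$. On $\cF$, truncation changes $R-R^\circ+\bar B+X$ by at most $|X|\one_{\{|X|>b/3\}}\le3X^2/b$. This adds at most $C/H$ to the bound. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{propeq}.}
Let $e_i=Y_i-\mu(\eta_i(\gamma))$. These variables have means $O(n^{-1/2})$ and bounded variances. The set $I_0$ is balanced with probability tending to $1$, so Lemma \ref{lemroot} gives $|\tilde\gamma-\gamma|=O_\Prob(N^{-1/2})=o_\Prob(n^{-1/4})$.

Let $A$ be $I$ or $\{1,\dots,n\}$, and condition on the split. Near $\gamma$, the functions $a_i^A$ and their first two derivatives are uniformly bounded. So the second derivatives of $\nu_i^A$ are at most $K(1+|e_i|)$. Its gradient at $\gamma$ is
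\[
e_i\nabla a_i^A(\gamma)-a_i^A(\gamma)\dot\mu(\eta_i(\gamma))z_i .
\]
Multiply this by $n^{-1/2}g_{ji}$ and sum over $A$. The first part has bounded mean and variance. The second part vanishes for $j=1$, by \eqref{orth}, and has mean $0$ and bounded variance for $j\ge2$. By Taylor's theorem, for any random $\theta=\gamma+o_\Prob(n^{-1/4})$,
\[
n^{-1/2}\sum_{i\in A}g_{ji}\nu_i^A(\theta)=n^{-1/2}\sum_{i\in A}g_{ji}a_i^A(\gamma)e_i+o_\Prob(1).
\]

Write $\psi$ and $a_i^0$ for the full-sample values of $\psi^A(\gamma)$ and $a_i^A(\gamma)$. The set $I$ omits at most $4\delta_nn$ indices. Hence $|\psi^I(\gamma)-\psi|\le K\delta_n$ and
\[
n^{-1}\sum_i\{a_i^0-a_i^I(\gamma)\one_{\{i\in I\}}\}^2\le K\delta_n .
\]
It follows that both $T+\delta_n\zeta$ and the vector of statistics used by $\phi^*$ equal $Z+o_\Prob(1)$, where $Z_j=n^{-1/2}\sum_ig_{ji}a_i^0e_i$.

The $Z_j$ are uncorrelated and have bounded means. Their variances agree up to $O(1/n)$ and are bounded. They are also bounded away from $0$, because $n^{-1}\sum_i(x_i-z_i'\psi)^2\ge\lambda$. Assumption \ref{astail} implies Lindeberg's condition. So every subsequence has a further subsequence along which $Z$ converges in law to a nondegenerate normal vector.

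The coordinates of this limit are almost surely distinct. With probability tending to $1$, the two vectors of statistics therefore have the same ordering and no ties. Thus $\E|h_0(T)-\phi^*|\to0$, and
\[
\Prob(\phi_{\delta_n}\ne\phi^*)\le\E|h_0(T)-\phi^*|+2\delta_n\to0 .
\]
If the last claim of the proposition failed, there would be $\delta_l\to0$ and $n_l\ge\delta_l^{-4}$ along which the probability of disagreement stays away from $0$. The argument above applies along this sequence and gives a contradiction. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{coreq}.}
Let $c(\delta)$ and $C(\delta)$ be the constants of Theorem \ref{main}. Let $\delta_n$ run through $\delta_0,\delta_0/2,\delta_0/3,\dots$ so slowly that eventually $\delta_n\ge n^{-1/4}$, $C(\delta_n)\le t_n$ and $c(\delta_n)\ge1/t_n$. Apply Theorem \ref{main} and Proposition \ref{propeq}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.}
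Here constants may depend on the family $\{Q_m\}$. Let $\phi\in[0,1]$ be the rejection probability given the responses. Let $P_0=\bigotimes_iQ_{m_i}$, let $\sigma_i^2$ be the variance of $Q_{m_i}$, and write $\dot\mu_i=\dot\mu(\eta_i(\gamma))$. The slope equals $\E_{P_0}(\phi\Lambda)$, where
\[
\Lambda=n^{-1/2}\sum_ix_i\dot\mu_i(Y_i-m_i)/\sigma_i^2 .
\]
Split the numbers $x_i\dot\mu_i$ into their positive and negative parts. For one of these two sequences, say $d_i\ge0$, the variable $\Lambda_1=n^{-1/2}\sum_id_i(Y_i-m_i)/\sigma_i^2$ satisfies $|\E_{P_0}(\phi\Lambda_1)|\ge\kappa/2$.

For small $t>0$ put $\tilde m_i=m_i-td_i/\sqrt n$ and $P_t=\bigotimes_iQ_{\tilde m_i}$. Write $1+X_i$ for the likelihood ratio of $Q_{\tilde m_i}$ to $Q_{m_i}$ at $Y_i$. Under $P_0$ the $X_i$ are independent and centred. The family has uniformly bounded exponential moments of small order on compact sets of means. A Taylor expansion therefore gives
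\[
\big\|X_i+n^{-1/2}td_i(Y_i-m_i)/\sigma_i^2\big\|_2\le Ct^2/n,\qquad\E X_i^2\le Ct^2/n .
\]
By orthogonality,
\[
\Big\|\prod_i(1+X_i)-1-\sum_iX_i\Big\|_2^2=\prod_i(1+\E X_i^2)-1-\sum_i\E X_i^2\le Ct^4 .
\]
Hence $\|dP_t/dP_0-1+t\Lambda_1\|_2\le Ct^2$, and
\begin{equation}\label{shift}
|\E_{P_t}\phi-\E_{P_0}\phi|\ge\kappa t/2-Ct^2 .
\end{equation}

We now restore the means. Let $y^*=\lceil a\sqrt n\rceil$, with $a\ge1$ chosen below. Define $P^*$ by drawing from $P_t$ and replacing each $Y_i$, independently, by $y^*$ with probability
\[
\pi_i=(m_i-\tilde m_i)/(y^*-\tilde m_i).
\]
Under $P^*$ the responses are independent with means $m_i$. For large $n$ we have $|y^*-m_i|\le2a\sqrt n$ and $0\le\pi_i\le C_1t/(an)$, with $C_1$ not depending on $a$. Choose $a\ge8C_1/\kappa$. Then
\begin{equation}\label{tv}
|\E_{P^*}\phi-\E_{P_t}\phi|\le\sum_i\pi_i\le\kappa t/8 .
\end{equation}
By \eqref{refcond}, the moment in Assumption \ref{astail} is at most $M_0+4aC_1te^{q(2a\sqrt n)}$ under $P^*$. Take $t=t_0e^{-q(2a\sqrt n)}$. Choose $t_0$ so small that this moment is at most $M$ and that $Ct\le\kappa/8$ in \eqref{shift}.

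Both $P_0$ and $P^*$ now satisfy $H_0$ and Assumption \ref{asglm}. By \eqref{shift} and \eqref{tv}, their rejection probabilities differ by at least $\kappa t/4$. One of them thus differs from $\alpha_w$ by at least $\kappa t/8$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{coropt}.}
Work under $P_0$, with $Z$ and $\Lambda$ as above. Along subsequences, $(Z,\Lambda)$ has a centred normal limit. In this limit the $Z_j$ are i.i.d.\ with variance $\sigma^2\in[c,C]$, and $\Lambda$ is uncorrelated with $Z_2,\dots,Z_w$. By \eqref{orth}, the covariance $\chi$ of $\Lambda$ and $Z_1$ is the limit of
\[
n^{-1}\sum_ia_i^0\dot\mu_ix_i=n^{-1}\sum_i\omega(\eta_i(\gamma))\dot\mu_i(x_i-z_i'\psi)^2\ge c .
\]
Since $\|\Lambda\|_2\le C$, the slope $\E(\phi^*\Lambda)$ converges along the subsequence to
\[
\frac{\chi}{\sigma w}\,\E\big(\text{sum of the $\lfloor\alpha w\rfloor$ largest of }\zeta_1,\dots,\zeta_w\big).
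\]
The expectation is positive, because $1\le\lfloor\alpha w\rfloor<w$. None of these constants involves $\delta$, so the slope of $\phi^*$ eventually exceeds some $2\kappa>0$. The slopes of $\phi_\delta$ and $\phi^*$ differ by at most $\|\Lambda\|_2\,\Prob(\phi_\delta\ne\phi^*)^{1/2}$. By Proposition \ref{propeq}, this is below $\kappa$ for small $\delta$ and large $n$. Theorems \ref{main} and \ref{lower} give the remaining claims. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thmmv}.}
The function $h$ is again a Gaussian convolution with values in $[b,1-b]$. Level sets of $S$ have Lebesgue measure zero, so $h$ has mean $\alpha_w$ at any random vector with exchangeable blocks. These are the only properties of $h$ used in Lemma \ref{lemid}. That lemma therefore holds with summands $\E(\nu_i)'\E\{\nabla_1h(W_i)\}$.

Equation \eqref{orth} holds for each coordinate of $a_i$, which gives Lemma \ref{lemseries}. The function $p_0$ is still scalar, and $U_j$ and $A_j$ are unchanged. Hence the proof of Theorem \ref{main} applies as written.

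In the proof of Proposition \ref{propeq}, the limits of $Z_1,\dots,Z_w$ are independent normal vectors, which are nondegenerate by the eigenvalue condition. The values $S(Z_j)$ are thus almost surely distinct in the limit. As $S$ is continuous, the orderings again agree with probability tending to $1$. Corollary \ref{coreq} follows as before. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andreella, A. and Finos, L. (2026). Sign-flipping score tests for fixed effects in multivariate clustered data. arXiv:2604.27907.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{J. Amer. Statist. Assoc.} 83, 687--697.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 1848--1869.

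Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Derumigny, A., Girard, L. and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

De Santis, R., Goeman, J. J., Hemerik, J., Davenport, S. and Finos, L. (2025). Inference in generalized linear models with robustness to misspecified variances. \emph{J. Amer. Statist. Assoc.} arXiv:2209.13918.

Djogbenou, A. A., MacKinnon, J. G. and Nielsen, M. \O. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{J. Econometrics} 212, 393--412.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.

Hemerik, J., Goeman, J. J. and Finos, L. (2020). Robust testing in generalized linear models by sign flipping score contributions. \emph{J. R. Statist. Soc. B} 82, 841--864. arXiv:1909.03796.

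Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Kline, P. and Santos, A. (2012). A score based approach to wild bootstrap inference. \emph{J. Econometric Methods} 1, 23--41.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

\emph{Leave-one-out testing by betting}. Preprint, arXiv:2612.40567.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.

Liu, R. Y. (1988). Bootstrap procedures under some non-i.i.d.\ models. \emph{Ann. Statist.} 16, 1696--1708.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. 35th Int. Conf. Machine Learning}.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.} 21, 255--285.

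Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Panarotto, A., De Santis, R. and Finos, L. (2026). Robust confidence intervals for generalized linear models. arXiv:2605.03060.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.

Russo, L. (1981). On the critical percolation probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 56, 229--237.

Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

\endgroup
\end{document}
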